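# Triangulation with Outliers Can Need Quadratically Many Plane Sweeps, Whatever the Descent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q-sweep algorithm of Zhang, Chin and Suter reduces the median reprojection error of $N$ measurements by repeatedly choosing a descent direction and minimizing globally along it. We determine how far the number of iterations can be reduced by choosing better directions. The worst-case answer is $\Theta(N^2)$. There is an instance, with affine cameras sharing one viewing direction, and a starting point from which *every* sequence of descent directions needs $N^2/72$ iterations to reach a local minimum. Conversely, $O(N^2)$ suitably chosen directions suffice whenever the cameras are affine or the initial sublevel set is compact. The lower bound persists on an open set of instances, both for Q-sweep itself (with unit normals) and for all runs that stay within a prescribed range of depths. Finally, if a step may not cross points that are worse than the start, the worst case rises to $\Theta(N^3)$ when repeated measurements are allowed.

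## 1. Introduction

Least median of squares (LMS) triangulation estimates a scene point from $N$ image measurements by minimizing the median $F$ of the reprojection errors. Global minimization is expensive, so Zhang, Chin and Suter [10] proposed a local method, Q-sweep. Each iteration has two parts. DESCENTDIR derives a descent direction from the active constraints, following polyhedron collapse [4]. STEPSIZE then finds the *global* minimum of $F$ along that direction, by a plane sweep costing $O(N^2\log N)$.

The cost of an iteration is analysed in [10], but the number of iterations is not bounded. Since the step size is already optimal, the natural place to improve the method is the direction. One could use curvature, previous iterates, randomization, or a fit to the current inliers. We bound what all such choices of descent direction can achieve.

**Existing bounds.** Krivulin [9] counted the local minima of LMS regression. Erickson, Har-Peled and Mount [5] gave a randomized $O(N^d\log N)$ algorithm for its global minimum with $d$ parameters, together with conditional lower bounds. Huang et al. [7] characterized local minima of order statistics of linear functions and proposed a local algorithm. We know of no earlier bound on the number of line searches needed in LMS triangulation.

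**Our contributions.**

- We construct an instance with parallel affine cameras, and a starting point, on which every choice of descent directions needs $N^2/72$ sweeps (Theorem 1). The directions may be computed from all the data at unlimited cost.
- On an open set of instances, the same bound holds for Q-sweep with unit normals, and for all runs within a prescribed range of depths (Theorem 2). Q-sweep then takes $\Omega(N^4)$ time. It still takes $\Omega(N^3)$ time with any implementation of STEPSIZE that reads every measurement.
- For affine cameras or a compact initial sublevel set, some choice of directions needs at most $8N^2+2N+1$ sweeps (Theorem 3). This is an existence result and does not provide a fast direction rule.
- For the same class, with repeated measurements allowed, straight steps that never exceed the initial error have worst-case complexity $\Theta(N^3)$ (Theorem 4).

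The last two results show that, with the best directions, the ability of the sweep to cross barriers improves the worst case by a factor of order $N$.

**Differentiation against pivoting bounds.** Forcing a long route is a classical idea [8]. Bounds independent of the direction rule are known for active-set methods in growing dimension [2] and for circuit walks on polygons [3]. In those constructions the available moves are edges or circuits. Here the dimension is three, a whole open cone of directions is available, and a step can jump arbitrarily far. The route is also much longer than the input, so most measurements that shape it must be reused many times without creating a shortcut. The corridor in Sec. 4 borrows the idea of nested zigzags from deformed products [1, 8].

## 2. Background

As in [10], the residual of measurement $i$ at $\mathbf x=(u,v,z)$ is

$$r_i(\mathbf x)=\frac{\|\mathbf A_i\mathbf x+\mathbf b_i\|_\infty}{\mathbf c_i^T\mathbf x+d_i},\qquad \mathbf A_i\in\mathbb R^{2\times3}.$$

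An instance is thus a point of $\mathbb R^{12N}$. The feasible region $\Omega$ is the set where all denominators are positive, and $F(\mathbf x)$ is the $K$-th smallest residual, $K=\lceil N/2\rceil$.

Each residual is the maximum of four linear fractional functions, called *constraints*. The sublevel sets of a constraint are defined in $\Omega$ by linear inequalities. Along a feasible ray, a constraint is constant or strictly monotone. Measurement $i$ is an *inlier* at $\mathbf x$ if $r_i(\mathbf x)\le F(\mathbf x)$. A constraint of an inlier is *active* if it equals $F(\mathbf x)$.

For affine functions $f,g$ with independent gradients, $\langle f,g\rangle$ denotes the measurement with residual $\max(|f|,|g|)$. It comes from the affine camera $\mathbf x\mapsto(f,g)$ with observation $(0,0)$.

**Definition 1 (Run).** A vector $\Delta$ is a *descent direction* at $\mathbf x$ if $F(\mathbf x+\alpha\Delta)<F(\mathbf x)$ for all small $\alpha>0$. A *sweep* moves from $\mathbf x$ to a global minimizer of $F$ on the feasible part of the ray in a descent direction. A *run* is a sequence of sweeps.

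When two constraints are active, DESCENTDIR adds their descending normals. We scale these normals to unit length, since otherwise their sum need not be a descent direction.

**Definition 2 (Proper).** An instance with starting point $\mathbf x_0$ is *proper* if all cameras are affine, or if $\{\mathbf x\in\Omega:F(\mathbf x)\le F(\mathbf x_0)\}$ is compact.

For affine cameras, $F$ is nonnegative and piecewise linear, so it attains its minimum on any nonempty finite union of closed polyhedra. Sweeps are therefore well defined on proper instances.

## 3. Iteration complexity of Q-sweep

We force the iterates to follow a rook's path in the $(u,v)$-plane. The path climbs the same staircase $n$ times, at slightly lower error each time. At every turn two nearly opposite constraints are active, which leaves only a thin wedge of descent directions. The main task is to ensure that the best point in these directions is the next turn, although the ray also meets the measurements that shape all later laps.

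### 3.1. Constructing the instance

Fix $n\ge2$ and put

$$T=n(2n+2),\qquad \theta=\frac1{20(n+1)T},\qquad L=\frac4\theta,\qquad \gamma=\frac1{10(n+2)}.$$

**Sites.** Write $t\in\{1,\dots,T\}$ as $t=(i-1)(2n+2)+m$, with *lap* $i\in\{1,\dots,n\}$ and *position* $m\in\{1,\dots,2n+2\}$. Call $t$ *regular* if $m\le2n$, and a *corner* otherwise. Define:

| position | $k_t$ | $\delta_t$ | $\sigma_t$ | $s_t$ |
|---|---|---|---|---|
| $m\le2n$ | $\lceil m/2\rceil$ | $(n+1-i)\theta$ | $+1$ | $2\delta_t/(1-2\delta_t)$ |
| $m=2n+1$ | $n+1$ | $(n+1)\theta$ | $-1$ | $L$ |
| $m=2n+2$ | $0$ | $(n+1)\theta$ | $-1$ | $L$ |

Let $k_0=0$, $\rho_0=1/4$, and

$$\rho_t=\rho_{t-1}-\delta_t,\qquad w_t=k_t+\rho_t .$$

All levels $\rho_t$ lie in $[1/5,1/4]$. The numbers $w_0,\dots,w_T$ are pairwise at least $\theta$ apart.

Let $\xi_t$ be the coordinate $u$ for even $t$, and $v$ for odd $t$. The *site* $\mathbf p_t$ is the point of the $(u,v)$-plane with

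$$\xi_t=w_t,\qquad \xi_{t+1}=w_{t-1}.$$

For $t<T$, the line $\ell_t=\{\xi_t=w_t\}$ contains $\mathbf p_t$ and $\mathbf p_{t+1}$. The vector $\mathbf p_{t+1}-\mathbf p_t$ has direction $\sigma_t\nabla\xi_{t+1}$ and length greater than $1/2$.

**Measurements.** For $\varepsilon\ge0$, define

$$h_t=(\xi_{t+1}-w_{t-1})-(\xi_t-w_t),\qquad e_t=\rho_t-s_t(\xi_t-w_t)-\varepsilon\sigma_th_t. \tag{1}$$

The *guide* of site $t$ is the measurement $\langle Lh_t,e_t\rangle$.

Guides are shared between sites. If $t$ and $t+2$ are regular and in the same lap, then

$$w_{t+2}-w_t=w_{t+1}-w_{t-1}=1-2\delta_t,\qquad \rho_{t+2}=\rho_t-2\delta_t .$$

Hence $h_{t+2}=h_t$ and $e_{t+2}=e_t$. Each lap therefore has just four guides: one for its even regular sites, one for its odd regular sites, and one for each corner.

The instance $D_\varepsilon$ consists of:

- the $4n$ guides;
- the *$u$-walls* $\langle u-j,\gamma v\rangle$ and *$v$-walls* $\langle v-j,\gamma u\rangle$, for $j=0,\dots,n+1$;
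- $6n+1$ copies of the *padding* measurement $\langle\gamma u,\gamma v\rangle$.

Thus $N=12n+5$ and $K=6n+3$, and

$$T=\frac{(N-5)(N+7)}{72}\ge\frac{N^2}{72}.$$

There are $K-2$ padding measurements, so $F\le\rho$ requires two walls or guides with residual at most $\rho$. No residual depends on $z$, and $F(\mathbf 0)=0$.

### 3.2. Locating the step

We first study $D_0$, regarding $F$ as a function of $(u,v)$. The *region* of a guide is the set where its residual is at most $1/2$.

**Lemma 1.** *In $D_0$, distinct guides have disjoint regions. The region of the guide of a corner $t$ lies within $\theta/3$ of $\mathbf p_t$ in each coordinate.*

*Proof.* On the region we have $|h_t|\le\theta/8$. For a corner, $|e_t|\le1/2$ also gives $|\xi_t-w_t|\le3\theta/16$. Hence $|\xi_{t+1}-w_{t-1}|\le5\theta/16$, which proves the second claim.

On the line $h_t=0$, the value of $v-u$ is $\delta_t$ for even regular sites and $1-\delta_t$ for odd regular sites. For the two kinds of corner it is $1-(n+1)\theta$ and $(n+1)(1+\theta)$. These values differ by at least $\theta$ for distinct guides, except for corners of the same kind. Such corners are separated by the second claim. □

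Write $\omega_t=\xi_t-k_t$, which is a constraint of one of the walls.

**Lemma 2.** *In $D_0$, exactly $K-2$ residuals at $\mathbf p_t$ are below $\rho_t$, and exactly two equal $\rho_t$. Hence $F(\mathbf p_t)=\rho_t$. The only active constraints are $\omega_t$ and $e_t$.*

*Proof.* At any site, $|\gamma u|$ and $|\gamma v|$ are at most $1/10$, so the padding lies below $\rho_t$. We have $\omega_t=e_t=\rho_t$ and $h_t=0$. The other $\xi_t$-walls have residual at least $3/4$. The $\xi_{t+1}$-walls have residual at least $\rho_{t-1}$. The other guides exceed $1/2$ by Lemma 1. □

The next lemma is the core of the construction. Guides of later laps offer too small a decrease, because $\delta_t$ shrinks from lap to lap. Guides of earlier laps have too large a residual.

**Lemma 3.** *In $D_0$, for $1\le t<T$, the unique minimizer of $F$ on the whole line $\ell_t$ is $\mathbf p_{t+1}$.*

*Proof.* Suppose $\mathbf y\in\ell_t$ and $F(\mathbf y)\le\rho_{t+1}$, and put $\zeta=\xi_{t+1}(\mathbf y)$. All $\xi_t$-walls have residual at least $\rho_t$ at $\mathbf y$. At most one $\xi_{t+1}$-wall and at most one guide can have residual at most $\rho_{t+1}$, so both must occur. Thus

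$$\operatorname{dist}(\zeta,\mathbb Z)\le\rho_{t+1}=\rho_t-\delta_{t+1}, \tag{2}$$

and the guide of some site $t'$ has residual at most $\rho_{t+1}$ at $\mathbf y$.

*Suppose $t'$ is a corner.* By Lemma 1, $w_t$ is within $\theta/3$ of $w_{t'}$ or $w_{t'-1}$, so $t'\in\{t,t+1\}$. If $t'=t$, then $\operatorname{dist}(\zeta,\mathbb Z)\ge\rho_{t-1}-\theta/3$, contradicting (2). Hence $t'=t+1$, and $\zeta$ is within $\theta/3$ of $w_{t+1}$.

*Suppose $t'$ is regular.* We use $|h_{t'}(\mathbf y)|\le\theta/8$. If $t'$ has the parity of $t$, then modulo 1, $\zeta$ is within $\theta/8$ of $\rho_t+\delta_{t'}$. This contradicts (2). So $t'$ has the parity of $t+1$, and $\zeta$ is within $\theta/8$ of

$$w_t+w_{t'}-w_{t'-1}=(k_t+k_{t'}-k_{t'-1})+\rho_t-\delta_{t'}. \tag{3}$$

Now (2) gives $\delta_{t'}\ge\delta_{t+1}-\theta/8$. Both drops are multiples of $\theta$, so $\delta_{t'}\ge\delta_{t+1}$. It follows that $t+1$ is regular and that the lap of $t'$ is no later than that of $t+1$. Replace $t'$ by the site of its lap that has the same position as $t+1$. The guide is unchanged, and the integer in (3) is $k_{t'}=k_{t+1}$.

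In both cases we have found $t'\le t+1$ with $\xi_{t'}=\xi_{t+1}$, $k_{t'}=k_{t+1}$ and $0<\zeta-k_{t+1}<1/2$. By (2), $\zeta\le w_{t+1}\le w_{t'}$. Therefore

$$\rho_{t+1}\ge e_{t'}(\mathbf y)=\rho_{t'}+s_{t'}(w_{t'}-\zeta)\ge\rho_{t'}\ge\rho_{t+1}.$$

Equality holds throughout, so $t'=t+1$ and $\zeta=w_{t+1}$. That is, $\mathbf y=\mathbf p_{t+1}$. □

### 3.3. Lower bound for all descent directions

The term in $\varepsilon$ in (1) opens a thin descent wedge at each site. We analyse it together with a perturbation of the data. For an instance near $D_0$, we keep the names $\omega_t,e_t$ for the corresponding constraints.

Fix a depth bound $R>0$. By Lemma 2 and continuity, there is $0<\eta<1/30$ with the following property. For all instances close enough to $D_0$, the cylinder

$$C_t=\{\|(u,v)-\mathbf p_t\|_2\le2\eta,\ |z|\le R+1\}$$

is feasible, $F=\max(\omega_t,e_t)$ on it, and no other constraint is active there.

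**Definition 3 (State).** A *$t$-state* is a point with $\|(u,v)-\mathbf p_t\|_2\le\eta$, $|z|\le R$ and $\omega_t=e_t$.

**Lemma 4.** *For all sufficiently small $\varepsilon>0$, every instance within distance $\varepsilon^2$ of $D_\varepsilon$ has these properties.*

1. *There is a 1-state with $z=0$, and no state is a local minimum.*
2. *For $t<T$, a sweep from a $t$-state that ends in $\{|z|\le R\}$ ends at a $(t+1)$-state.*
3. *For $t<T$, if a descent direction at a $t$-state lies in the span of the two active gradients, then the sweep exists and changes $z$ by less than $R/T$.*

*Proof.* Implied constants may depend on $n$ and $R$. On $C_t$,

$$\omega_t-e_t=(1+s_t)(\xi_t-w_t)+O(\varepsilon), \tag{4}$$

$$\nabla\omega_t=\nabla\xi_t+O(\varepsilon^2),\qquad \nabla e_t=-(s_t-\varepsilon\sigma_t)\nabla\xi_t-\varepsilon\sigma_t\nabla\xi_{t+1}+O(\varepsilon^2). \tag{5}$$

Consequently a positive combination of the two gradients satisfies

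$$\varepsilon^{-1}\big[(s_t-\varepsilon\sigma_t)\nabla\omega_t+\nabla e_t\big]=-\sigma_t\nabla\xi_{t+1}+O(\varepsilon). \tag{6}$$

A 1-state with $z=0$ exists by (4) and the intermediate value theorem. By (5) and (6) the two gradients are independent, so some direction decreases both constraints. This proves property 1.

Suppose property 2 or 3 fails along a sequence of instances with $\varepsilon\to0$. Pass to a subsequence on which the same property fails, $t$ is fixed, the states converge to $\mathbf x$, and the unit descent directions converge to $\Delta$. By (4), $\mathbf x$ lies over $\ell_t$. A descent direction decreases both active constraints, so (5) and (6) give

$$\nabla\xi_t\cdot\Delta=0,\qquad \sigma_t\nabla\xi_{t+1}\cdot\Delta\ge0. \tag{7}$$

*The limit direction is not parallel to the $z$-axis.* For property 3, the span of the gradients converges to the $(u,v)$-plane, so $\Delta$ lies in that plane. For property 2, suppose $\Delta$ is parallel to the $z$-axis. Both ends of each sweep have $|z|\le R$, so the displacement in $(u,v)$ tends to zero. The endpoint is then eventually interior to $C_t$. But $\omega_t$ and $e_t$ decrease strictly along the entire feasible ray, so such an endpoint cannot minimize $F$.

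By (7), the limit ray therefore projects injectively into $\ell_t$ and passes over $\mathbf p_{t+1}$. Let $\mathbf y$ be its point over $\mathbf p_{t+1}$.

*The sweeps exist and their endpoints converge to $\mathbf y$.* In $D_0$, the kernel of every $\mathbf A_i$ is the $z$-axis. Along the rays of our sequence, every numerator is thus eventually at least $\kappa\alpha-O(1)$, for a fixed $\kappa>0$. Every denominator is at most $2+o(1)\alpha$. Hence there is a fixed $\alpha_0$, beyond the parameter of $\mathbf y$, such that eventually $F>1$ at all feasible $\alpha\ge\alpha_0$.

The interval $[0,\alpha_0]$ is eventually feasible. On it the objectives converge uniformly to the objective of $D_0$ along the limit ray. By Lemma 3, this limit has the unique minimizer $\mathbf y$, with value $\rho_{t+1}<1$. The claim follows.

For property 3, $\mathbf x$ and $\mathbf y$ have the same $z$-coordinate. The change in $z$ thus tends to zero, a contradiction.

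For property 2, the endpoints eventually lie within $\eta$ of $\mathbf p_{t+1}$ in $(u,v)$, and they have $|z|\le R$. Near them, $F=\max(\omega_{t+1},e_{t+1})$. Both constraints have nonzero derivative along the ray, since $\nabla\xi_{t+1}\cdot\Delta\ne0$. They must therefore be equal at a minimizer. So the endpoints are $(t+1)$-states, again a contradiction. □

**Theorem 1.** *For every $N=12n+5$ with $n\ge2$, there are an instance with $N$ affine cameras sharing one viewing direction, and a starting point, such that no run reaches a local minimum in fewer than $N^2/72$ sweeps. After fewer than $N^2/72$ sweeps the error still exceeds $1/6$, although the global minimum is $0$.*

*Proof.* Take $D_\varepsilon$ from Lemma 4 with $R=1$, and start at a 1-state with $z=0$. Since $F$ does not depend on $z$, the projection of any run to $z=0$ is again a run. By Lemma 4, after $j<T$ sweeps the projected run is at a $(j+1)$-state. This is not a local minimum, and its error is at least $\rho_{j+1}-\eta>1/6$. □

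**Theorem 2.** *For every such $N$ and every $R>0$, there is a nonempty open set of instances, each with a starting point at $z=0$, for which the following hold.*

1. *No run within $\{|z|\le R\}$ reaches a local minimum in fewer than $N^2/72$ sweeps.*
2. *Q-sweep with unit normals does not reach a local minimum or terminate in fewer than $N^2/72$ iterations.*

*Proof.* Take the open ball of radius $\varepsilon^2$ about $D_\varepsilon$, and start at a 1-state with $z=0$. The first claim follows from properties 1 and 2 of Lemma 4.

At a state, DESCENTDIR returns the sum of two independent unit normals. This is a descent direction in their span. By properties 2 and 3 and induction, after $j<T$ iterations Q-sweep is at a $(j+1)$-state with $|z|\le jR/T$. □

Since the set is open, no general position assumption removes these instances. STEPSIZE in [10] examines every pair of measurements, so Q-sweep spends $\Omega(N^4)$ time on them.

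**Finite cameras.** The open set contains instances made of pinhole cameras with square pixels and individual focal lengths. Given an affine measurement $(\mathbf A,\mathbf b)$, write $\mathbf A\mathbf A^T=\lambda^2(\mathbf I+\mathbf m\mathbf m^T)$, where $\lambda^2$ is the smaller eigenvalue. Then $\mathbf A=\mathbf B\mathbf Q$ for $\mathbf B=\lambda[\,\mathbf I\mid-\mathbf m\,]$ and a rotation $\mathbf Q$. Choose $\boldsymbol\tau$ with $\tau_3=Z$ and $\mathbf B\boldsymbol\tau=\mathbf b$. The camera with pose $(\mathbf Q,\boldsymbol\tau)$, focal length $\lambda Z$ and observation $\lambda Z\mathbf m$ has residual

$$\frac{\|\mathbf A\mathbf x+\mathbf b\|_\infty}{1+(\mathbf Q\mathbf x)_3/Z}.$$

Its data converge to those of the affine measurement as $Z\to\infty$.

### 3.4. Matching upper bound

The lower bound spends one sweep on each of quadratically many pairs of constraints. With good directions, no pair has to be used twice.

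**Theorem 3.** *For every proper instance and starting point, descent directions can be chosen so that a local minimum is reached within $8N^2+2N+1$ sweeps, however ties in the sweeps are broken.*

*Proof.* Suppose $\mathbf x$ is not a local minimum. Choose a nearby $\mathbf y$ with $F(\mathbf y)<F(\mathbf x)$, and let $I$ index $K$ smallest residuals at $\mathbf y$. If $\mathbf y$ is close enough, all members of $I$ are inliers at $\mathbf x$. At least one of their constraints is active at $\mathbf x$. The open cone

$$C=\{\Delta:\nabla q(\mathbf x)\cdot\Delta<0\text{ for every active constraint }q\text{ of }I\}$$

contains $\mathbf y-\mathbf x$ and consists of descent directions.

Call a point *simple* if its active gradients span at most two dimensions. The points where three given constraints are equal and have independent gradients form a smooth one-dimensional manifold, possibly empty. The directions from a fixed point to finitely many such manifolds have measure zero. Thus almost every ray consists of simple points, apart from its origin. We use the first sweep to reach a simple point.

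Now let the iterate $\mathbf x$ be simple and not a local minimum. The normals defining $C$ lie in a plane, and $C$ is nonempty. So $C$ is already defined by two active constraints $p,q$, possibly equal. Put

$$W=(\mathbf x+C)\cap\Omega=\{\mathbf y\in\Omega:p(\mathbf y)<F(\mathbf x),\ q(\mathbf y)<F(\mathbf x)\},$$

and let $\mu=\inf_WF<F(\mathbf x)$.

If $\mu$ is attained, sweep towards a point that attains it. The sweep ends at a minimizer of $F$ on the open set $W$, which is a local minimum.

Otherwise, consider $E=\{\mathbf y\in\Omega:p(\mathbf y)=q(\mathbf y)=F(\mathbf y)\}$, which contains $\mathbf x$. By properness, $F$ attains a minimum $\nu$ on $E$. We claim that $\mu<\nu$. This is clear if $\nu=F(\mathbf x)$. If $\nu<F(\mathbf x)$, the minimizer on $E$ lies in $W$, where $\mu$ is not attained.

The set $\{\mathbf y\in W:F(\mathbf y)<\nu\}$ is therefore open and nonempty. Sweep along a ray of simple points that meets it. The new iterate is simple, and it and all later iterates have error below $\nu$. None of them lies in $E$, so the pair $\{p,q\}$ is never selected again.

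There are $4N(4N+1)/2=8N^2+2N$ pairs, and each sweep after the first uses a different one. □

## 4. Results without the global sweep

One could also change the step rule, for instance by stopping at the first local minimum on the ray, or by moving to a minimax fit of $K$ current inliers. Such steps trace a polygonal path on which $F\le F(\mathbf x_0)$. Call such a path *admissible*. We show that admissible paths can be forced to have cubically many segments.

### 4.1. A corridor with cubically many turns

Let $\Lambda(t)=\operatorname{dist}(t,2\mathbb Z)$. For $0\le s\le1$,

$$\min_{\pm,\ j\in\mathbb Z}|t\pm s-2j|=|s-\Lambda(t)|. \tag{8}$$

Thus two families of diagonal strips form a zigzag inside a band. For $0<\kappa<1$, put

$$Z_\kappa(s,t)=\max\left(\frac{|2s-1|}{1-\kappa},\ \frac{|s-\Lambda(t)|}{\kappa}\right).$$

This function is convex in $s$, with minimum at most $1/(1+\kappa)<1$. Hence, whenever $Z_\kappa\le\rho$ and $\rho\ge1$, an arbitrarily small change of $s$ achieves $Z_\kappa<\rho$.

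Fix $n\ge8$. Set $\delta=1/(20n)$, $\beta=\delta/(20n^2)$ and $\bar\rho=1+10n\beta=1+\delta/(2n)$. Define

$$z_i=z-10i,\qquad g_i=z_i-\tfrac12-9(1-v),$$

$$f_i=1+\beta\big(10(n+1-i)-v\big),\qquad f_i'=1+\beta\big(10(n+1-i)-5+u+v-g_i\big).$$

Take the measurements below. A dot denotes an independent affine function of absolute value at most $1/2$ on the box $[-1,2]^2\times[0,20n]$.

| name | measurement | range | copies |
|---|---|---|---|
| frame | $\langle(2u-1)/(1-\delta),\,2v-1\rangle$ | | 15 |
| ramp | $\langle g_i,f_i'\rangle$ | $1\le i<n$ | 10 |
| floor | $\langle(2z_i-1)/0.6,\,f_i\rangle$ | $1\le i\le n$ | 6 |
| row | $\langle(nv\pm u-2j)/\delta,\,\cdot\,\rangle$ | $-6n\le j\le6n$ | 3 |
| baffle | $\langle(nu+\frac12\pm z-2j)/0.4,\,\cdot\,\rangle$ | $-6n\le j\le6n$ | 1 |

If this gives $M$ measurements, add $M-49$ padding measurements $\langle\cdot,\cdot\rangle$. Then $N=O(n)$, and $K$ exceeds the amount of padding by 25. Define

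$$\Phi_i=\max\big(Z_\delta(u,nv),\ Z_{0.4}(z_i,nu+\tfrac12),\ |2v-1|,\ f_i\big),$$

$$\Psi_i=\max\big(|2u-1|/(1-\delta),\ |2v-1|,\ |g_i|,\ f_i'\big).$$

**Lemma 5.** *For $1/2<\rho\le\bar\rho$, we have $F\le\rho$ if and only if some $\Phi_i$ or $\Psi_i$ is at most $\rho$.*

*Proof.* Say that a measurement *holds* if its residual is at most $\rho$. Ignoring copies, at most one ramp, one floor, one row of each sign and one baffle of each sign hold at a point. These supply at most 24 copies, so $F\le\rho$ requires the frame. In particular $0\le u\le1$. The remaining ten copies must include a ramp, or a floor with a row and a baffle, or a floor with two rows.

In the last case, $u$ is within $\delta\rho$ of 0 or 1. Then $|z_i-\Lambda(nu+\frac12)|\le0.3\rho+0.05\rho$, so a baffle holds as well, by (8). This proves necessity, using (8) for rows and baffles.

Conversely, each of the stated conditions places the point in the box, makes the relevant $f_i$ or $f_i'$ positive, and supplies 25 copies in addition to the padding. □

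Start at $\mathbf x_0=(\delta/2,0,10.5)$. There $\Phi_1=\bar\rho$, and all the other functions in Lemma 5 are larger. So $F(\mathbf x_0)=\bar\rho$.

**Lemma 6.** *Every local minimum with $F\le\bar\rho$ satisfies $\Phi_n\le\bar\rho$.*

*Proof.* Let $\mathbf x$ be a local minimum of value $\rho\le\bar\rho$. All $\Phi_i$ and $\Psi_i$ exceed 1 everywhere, so $\rho>1$. Wherever the frame holds and $|g_i|\le\bar\rho$, the definitions give $f_{i+1}<f_i'<f_i$.

*(a) It is impossible that $\Phi_i\le\rho$ and $v<1$.* A small change of $z$ makes $Z_{0.4}<\rho$. A much smaller change of $u$ then makes $Z_\delta<\rho$. A still smaller increase of $v$ makes the last two terms of $\Phi_i$ less than $\rho$. By Lemma 5, this lowers $F$.

*(b) It is impossible that $\Psi_i\le\rho$.* Consider the parallelepiped on which the first three terms of $\Psi_i$ are at most $\rho$. The point $\mathbf x$ must minimize $f_i'$ on it. Otherwise a small move towards the minimizer, followed by a smaller move towards the centre, would lower $F$. Hence

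$$u=\frac{1-(1-\delta)\rho}2\in[0,\delta/2],\qquad v=\frac{1-\rho}2,\qquad g_i=\rho.$$

At this point $\Lambda(nv)\le\delta/4$, $nu\le1/40$, and $z_{i+1}-\frac12=5.5(\rho-1)<0.01$. It follows that $\Phi_{i+1}\le\rho$, contradicting (a).

Thus $\Phi_i\le\rho$ for some $i$, and $v\ge1$. If $i<n$, then $|g_i|\le0.3\rho+4.5(\rho-1)<1$ and $f_i'<f_i$. This gives $\Psi_i\le\rho$, contradicting (b). □

### 4.2. Number of steps

**Theorem 4.** *Every proper instance has an admissible path with $O(N^3)$ segments from the starting point to a local minimum. For affine cameras with repeated measurements allowed, $\Omega(N^3)$ segments can be necessary.*

*Proof.* For the upper bound, the set $S=\{F\le F(\mathbf x_0)\}$ is a union of faces of an arrangement of at most $5N$ planes. There are $O(N^3)$ faces [6], and each is convex. By properness, $F$ attains a minimum on the component of $S$ containing $\mathbf x_0$, and this is a local minimum. Join it to $\mathbf x_0$ by a chain of distinct faces in $S$, where one of any two consecutive faces lies in the closure of the other. Choosing a point in each face gives the path.

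For the lower bound, use the instance of Sec. 4.1. By Lemma 5, $S$ is the union of the closed sets $P_i=\{\Phi_i\le\bar\rho\}$ and $Q_i=\{\Psi_i\le\bar\rho\}$. We have $|z_i-\frac12|<0.31$ on $P_i$ and $|g_i|<1.01$ on $Q_i$. Therefore only consecutive members of

$$P_1,Q_1,P_2,\dots,Q_{n-1},P_n$$

can meet. Moreover, $v\ge0.85$ on $P_i\cap Q_i$, and $v\le0.04$ on $Q_{i-1}\cap P_i$.

By Lemma 6, an admissible path to a local minimum must reach $P_n$. For each $1<i<n$, it thus has a subpath in $P_i$ from $v\le0.04$ to $v\ge0.85$. Along this subpath, $nv$ passes at least $n/2+1$ consecutive integers. At these passages, $u$ is alternately within $\delta\bar\rho$ of 0 and of 1.

Between the first passages of two consecutive integers, $nu+\frac12$ therefore passes through $1,\dots,n$, in this order or its reverse. At these values, $z_i$ is alternately above $0.59$ and below $0.41$. Since $z$ is monotone on each segment, this takes at least $n-2$ bends. The whole path has at least $(n-2)^2n/2=\Omega(N^3)$ bends. □

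Unlike Theorem 2, this lower bound uses exact repetitions. Perturbing the copies independently may create shallow local minima along the corridor.

## 5. Conclusions

On proper instances, the best possible descent directions need $\Theta(N^2)$ plane sweeps in the worst case, while straight steps that never exceed the initial error need $\Theta(N^3)$. A subquadratic guarantee on this class therefore requires a different step rule, or moves that are not in descent directions.

One case remains open. On generic data, Theorem 2 covers Q-sweep and all runs within a depth range fixed in advance. We do not know whether a rule that makes arbitrarily large excursions in depth can guarantee $o(N^2)$ sweeps on such data.
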